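# Near-Minimax Empirical Bayes in Polynomial Time for Linear Gaussian Covariance Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Bayes methods fit a Gaussian prior to data by maximizing the marginal likelihood. In mixed models, multi-task regression and kernel learning, the mean and covariance of the data are affine in $m$ unknown parameters, and only one data vector is observed. The likelihood is then non-concave and can have very inaccurate local maxima. Existing guarantees for efficient algorithms need replicated samples, special designs or a well-conditioned covariance matrix. In this article, we remove all three requirements. We propose SampledMM, which linearizes the log-determinant in the likelihood and samples from the resulting log-concave surrogate at a decreasing temperature. For every such model with a convex parameter set, it runs in polynomial time and has expected error $O(m\sqrt{2+\log\kappa})$ from a single observation, where $\kappa$ is the condition number of the model. The bound does not depend on the dimension of the data, and it matches a minimax lower bound of order $m$ up to the square root of the logarithm. The same rate holds for the regret against the oracle that knows the prior. The analysis rests on a self-bounding property: the Fisher information that the iterates carry about the data is controlled by their own estimation error.

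## 1 Introduction

Empirical Bayes is a standard way to share information across related estimation problems (Efron and Morris, 1972). The learner places a parametric prior on the unknown quantities, estimates its parameters from the pooled data, and acts as if the fitted prior were correct. With Gaussian priors, this describes linear mixed models (Laird and Ware, 1982), automatic relevance determination (Tipping, 2001), the choice of kernel weights in Gaussian process regression (Rasmussen and Williams, 2006), and hierarchical multi-task regression (Konobeev et al., 2021). In each case the whole dataset is one Gaussian vector whose mean and covariance are affine in $m$ parameters. Such families are called linear covariance models (Anderson, 1973).

With unlimited computation, these models can be learned with total error of order $m$, up to logarithmic factors, by general methods such as tempered posteriors (Zhang, 2006). The obstacle is that the likelihood is not concave. Zwiernik et al. (2017) show that it behaves like a concave function when the number of independent replicates is a sufficient multiple of the dimension. The applications above have one replicate of a very high-dimensional vector, and there local search can fail badly. Section 6 gives a two-parameter model with a local maximum whose error is proportional to the dimension.

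Convex methods such as least squares on second moments avoid local maxima, but they lose powers of the condition number. Kernel matrices and random-effects covariances typically have condition numbers that grow polynomially with the amount of data, so this loss is serious. To our knowledge, the following question has remained open:

*Can every linear covariance model be learned from one observation in polynomial time, with error nearly linear in the number of parameters?*

In this paper, we answer it affirmatively. The usual majorization–minimization (MM) iteration replaces the log-determinant by its tangent and minimizes the resulting convex function. We sample from that function's Gibbs distribution instead. Sampling limits how closely the iterates can adapt to the observed vector, and the limit tightens as the iterates become more accurate.

Our contributions are as follows:

- We propose SampledMM, which uses $O(\Lambda\log(en))$ draws from log-concave distributions. Here $n$ is the dimension, $\kappa$ is the condition number of the model, and $\Lambda=2+\log\kappa$.
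- We prove that its expected error is $O(m\sqrt\Lambda)$ for every convex parameter set and every $n$. No identifiability, incoherence or eigenvalue-decay condition is needed. Under misspecification, the bound increases by a constant multiple of the Fisher divergence from the model.
- We derive an $O(\sigma^2m\sqrt\Lambda)$ bound on the empirical Bayes regret at noise level $\sigma^2$, together with an $\Omega(\sigma^2m)$ lower bound for all estimators. Hence there is no polynomial gap between the statistical and computational minimax rates.

Section 2 reviews related work, and Section 3 formulates the problem. Section 4 constructs the estimator and bounds its error. Section 5 gives the algorithm and its running time. Section 6 analyzes the regret, Section 7 presents applications, and Section 8 concludes. Proofs are in the appendices.

## 2 Related Works

The closest work is Zwiernik et al. (2017). They prove that the likelihood of a linear covariance model is concave on $\{0\prec\Sigma\prec2S\}$, where $S$ is the sample covariance, and they give conditions under which this region contains the truth and the global maximizer. The region is empty when there are fewer replicates than dimensions. Gross et al. (2012) and Sturmfels et al. (2019) compute all critical points algebraically, without a polynomial bound on the running time. Thompson et al. (2025) prove a finite-sample Kullback–Leibler bound for a mixed-model estimator defined by a non-convex program.

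Convex estimators include the quadratic estimators of Rao (1972) and the Bregman estimators of Zwiernik (2023). For linear covariance models, these measure residuals in a fixed matrix norm, and converting such an error into a divergence costs powers of the condition number. Chen et al. (2021) prove that mini-batch SGD recovers the variance parameters of a Gaussian process, assuming a prescribed eigenvalue decay and bounded iterates. Konobeev et al. (2021) characterize the risk of hierarchical regression with a known prior covariance, and evaluate EM empirically when it is unknown. In contrast, our bound holds for arbitrary fixed designs and depends only logarithmically on conditioning.

Our method combines several known ideas. Linearizing the log-determinant is the concave–convex procedure (Yuille and Rangarajan, 2003), used for covariance models by Wipf and Nagarajan (2007) and Bien and Tibshirani (2011). We telescope it as a Bregman proximal method (Chen and Teboulle, 1993). Testing a stationarity condition against the true parameter goes back at least to Åström and Söderström (1974), for limiting likelihoods. Each of our steps is an exponential mechanism (McSherry and Talwar, 2007), annealed as in Kalai and Vempala (2006).

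Gaussian integration by parts has been applied to exponential weights by Leung and Barron (2006) and Dalalyan and Tsybakov (2008), and it also underlies the van Trees inequality (Gill and Levit, 1995). The principle that noisy iterates overfit little is due to work on adaptive data analysis (Dwork et al., 2015; Russo and Zou, 2016; Pensia et al., 2018). Hannun et al. (2021) measure leakage by Fisher information. Our analysis closes a loop between these ideas: the error bounds the leakage, and the leakage bounds the error.

## 3 Problem Formulation

Let $\Theta\subset\mathbb R^m$ be a compact convex set with non-empty interior. The model is a known affine map

$$\theta\mapsto(\mu_\theta,\Sigma_\theta),\qquad \mu_\theta\in\mathbb R^n,\quad \Sigma_\theta\succ0\ \text{ for all }\theta\in\Theta .$$

The map need not be injective. We observe a single vector $y\sim\mathcal N(\mu_*,\Sigma_*)$, where $(\mu_*,\Sigma_*)=(\mu_{\theta_*},\Sigma_{\theta_*})$ for an unknown $\theta_*\in\Theta$. We write $\|x\|_A^2=x^\top Ax$ and define the score

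$$s_\theta(y)=\Sigma_\theta^{-1}(y-\mu_\theta),\qquad s_*=s_{\theta_*}.$$

Let $p_1,\dots,p_n$ be the eigenvalues of $\Sigma_\theta^{-1}\Sigma_*$. We measure the discrepancy between the two Gaussian distributions by

$$\ell(\theta,\theta_*)=\sum_{i=1}^n\frac{(p_i-1)^2}{p_i+1}+\|\mu_\theta-\mu_*\|^2_{(\Sigma_\theta+\Sigma_*)^{-1}} .$$

This loss is invariant under affine changes of coordinates and adds over independent blocks. It controls the Hellinger distance and the Kullback–Leibler divergence between the covariances (Lemma 5). The total error also includes the error of the score at the observed point, which governs prediction:

$$\mathcal E(\theta)=\|s_\theta(y)-s_*(y)\|^2_{\Sigma_*}+\ell(\theta,\theta_*).$$

Our results allow misspecification. The vector $y$ may have any positive, continuously differentiable density $q$ with $\mathbb E\|y\|^2+\mathbb E\|\nabla\log q(y)\|^2<\infty$. In that case $\theta_*\in\Theta$ is an arbitrary comparator, and the bounds involve the Fisher divergence

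$$\mathcal J=\mathbb E\|\nabla\log q(y)+s_*(y)\|^2_{\Sigma_*}.$$

In the well-specified case, $\mathcal J=0$.

In the empirical Bayes setting, $y=f+\varepsilon$. The signal $f$ is drawn from an unknown prior, and $\varepsilon\sim\mathcal N(0,\sigma^2I)$ is independent noise with known variance. The model has $\Sigma_\theta=K_\theta+\sigma^2I$, where $K_\theta\succeq0$ is the candidate prior covariance. The regret of an estimator $\hat f$ is its excess risk over the oracle that knows the prior:

$$\mathrm{Reg}(\hat f)=\mathbb E\|\hat f-f\|^2-\mathbb E\big\|\mathbb E[f\mid y]-f\big\|^2 .$$

## 4 Estimation

### 4.1 Estimation of $\theta$

Up to a constant, twice the negative log-likelihood is

$$L(\theta)=(y-\mu_\theta)^\top\Sigma_\theta^{-1}(y-\mu_\theta)+\log\det\Sigma_\theta .$$

The first term is convex in $\theta$, because $x^\top\Sigma^{-1}x=\sup_z(2z^\top x-z^\top\Sigma z)$. The second term is concave. We construct the estimator in three steps.

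**Step 1: Convex surrogate.** Given the previous covariance $\Sigma_{t-1}$, replace the log-determinant by its tangent at $\Sigma_{t-1}$. Up to a constant, this gives the convex function

$$F_t(\theta)=(y-\mu_\theta)^\top\Sigma_\theta^{-1}(y-\mu_\theta)+\operatorname{tr}(\Sigma_{t-1}^{-1}\Sigma_\theta).\tag{1}$$

**Step 2: Sampling.** Draw $\theta_t$ from the log-concave density

$$\pi_t(\theta\mid y,\Sigma_{t-1})\propto\exp\{-\beta_tF_t(\theta)\}\,\mathbb I(\theta\in\Theta),\tag{2}$$

and set $(\mu_t,\Sigma_t)=(\mu_{\theta_t},\Sigma_{\theta_t})$.

**Step 3: Annealing.** Increase $\beta_t$ geometrically for $T$ rounds. Return one of the iterates, chosen with probability proportional to $\beta_t^2$.

#### 4.1.1 Estimation error bound analysis

The statistical analysis needs one assumption.

**Assumption 1.** A number $\kappa\ge1$ is known such that $\Sigma_\theta\preceq\kappa\Sigma_{\theta'}$ for all $\theta,\theta'\in\Theta$.

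Such a $\kappa$ exists by compactness. A crude upper bound is enough, since only its logarithm appears. Fix any $\theta^\circ\in\Theta$ and set

$$\Lambda=2+\log\kappa,\quad \Sigma_0=\kappa\Sigma_{\theta^\circ},\quad T=1+\lceil25\Lambda\log(en)\rceil,\quad \beta_t=\frac{e^{-(T-t)/(25\Lambda)}}{65\sqrt\Lambda}.\tag{3}$$

**Theorem 1.** *Under Assumption 1, the estimator $\hat\theta$ defined by Steps 1–3 and (3) satisfies, for every $\theta_*\in\Theta$,*

$$\mathbb E\,\mathcal E(\hat\theta)\le C\big(m\sqrt\Lambda+\mathcal J\big),$$

$$\mathbb E\,\mathrm{KL}\big(\mathcal N(0,\Sigma_*)\,\big\|\,\mathcal N(0,\Sigma_{\hat\theta})\big)\le \frac{C\Lambda}{2}\big(m\sqrt\Lambda+\mathcal J\big),$$

*where $C=7000$. The expectations are over $y$ and the randomness of the estimator.*

We have not optimized the constants. We outline the proof here and give the details in Appendix A.

Suppose for simplicity that all means are zero, $\Sigma_*=I$ and $\mathcal J=0$. Write $P_t=\Sigma_t^{-1}$, let $w_t=(P_t-I)y$ be the score error, and let $d_t$ be twice the expected Kullback–Leibler divergence at round $t$. A draw from (2) satisfies the first-order optimality condition of $F_t$ on average, up to an error $m/\beta_t$. This yields

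$$d_t+\mathbb E\|w_t\|^2\le d_{t-1}+\frac m{\beta_t}+\underbrace{\mathbb E\big[\operatorname{tr}(P_t-I)-y^\top(P_t-I)y\big]}_{\text{overfitting}} .$$

The overfitting term is the main difficulty. It would vanish if $P_t$ were independent of $y$. It is very large when the fit assigns a tiny variance to a direction in which $y$ happens to be small. Since the model may contain such fits, a uniform bound over $\Theta$ cannot give the desired rate.

We instead integrate by parts in $y$. This bounds the overfitting term by $(\mathcal I\,\mathbb E\|w_t\|^2)^{1/2}$, where $\mathcal I$ bounds the trace of the Fisher information that the iterates carry about $y$. The gradient of $\log\pi_t$ in $y$ is $-2\beta_t$ times the centered score error. We may therefore take

$$\mathcal I=4\sum_t\beta_t^2\,\mathbb E\|w_t\|^2 .$$

Early iterates are inaccurate but are drawn at a high temperature, and late iterates are accurate. With the schedule (3), the overfitting terms are absorbed by the left-hand side.

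### 4.2 Prediction of $f$

In the empirical Bayes setting, we predict with the posterior mean under the fitted prior:

$$\hat f=\mu_{\hat\theta}+K_{\hat\theta}\Sigma_{\hat\theta}^{-1}(y-\mu_{\hat\theta})=y-\sigma^2s_{\hat\theta}(y).\tag{4}$$

Its error relative to the oracle is a multiple of the score error, which Theorem 1 controls.

## 5 Algorithm

Algorithm 1 summarizes the procedure.

> **Algorithm 1: SampledMM**
>
> 1. **Input:** the observation $y$, the model, $\kappa$, and a point $\theta^\circ\in\Theta$.
> 2. Set $\Sigma_0$, $T$ and $\beta_1,\dots,\beta_T$ as in (3).
> 3. For $t=1,\dots,T$, draw $\theta_t$ from (2) and set $\Sigma_t=\Sigma_{\theta_t}$.
> 4. Independently draw $\hat t\in\{1,\dots,T\}$ with $\mathbb P(\hat t=t)\propto\beta_t^2$.
> 5. **Output:** $\hat\theta=\theta_{\hat t}$ and, in the empirical Bayes setting, $\hat f$ from (4).

We count real arithmetic operations and calls to a membership oracle for $\Theta$. As usual, we assume that $\Theta$ contains the ball of known radius $r$ around $\theta^\circ$ and lies in the concentric ball of known radius $R$. Let $\Delta$ be a known bound on $\|\mu_\theta-\mu_{\theta'}\|_{\Sigma_{\theta''}^{-1}}$ over $\theta,\theta',\theta''\in\Theta$. The quantities $r$, $R$ and $\Delta$ affect only the running time.

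**Theorem 2.** *Under Assumption 1, Algorithm 1 can be implemented with approximate sampling in time polynomial in*

$$n,\quad m,\quad \Lambda,\quad \log(R/r),\quad \log\big(2+\Delta+\|y-\mu_{\theta^\circ}\|_{\Sigma_{\theta^\circ}^{-1}}\big),$$

*so that Theorem 1 holds with $C+5$ in place of $C$.*

## 6 Regret Analysis

In this section, we give upper and lower bounds on the empirical Bayes regret.

**Theorem 3.** *Under Assumption 1, let $f$ have any prior with a finite second moment. The polynomial-time estimator (4) satisfies, for every $\theta_*\in\Theta$,*

$$\mathrm{Reg}(\hat f)\le 2(C+6)\,\sigma^2\big(m\sqrt\Lambda+\mathcal J\big).$$

*In particular, if $f\sim\mathcal N(\mu_{\theta_*},K_{\theta_*})$, the regret is $O(\sigma^2m\sqrt{2+\log\kappa})$.*

**Theorem 4.** *For all $n\ge m\ge1$, there is a zero-mean model with $\kappa=2$ in which all estimators $\hat f$ and $\hat\theta\in\Theta$ satisfy*

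$$\sup_{\theta_*\in\Theta}\mathrm{Reg}(\hat f)\ge2^{-12}\sigma^2m,\qquad \sup_{\theta_*\in\Theta}\mathbb E\,\ell(\hat\theta,\theta_*)\ge2^{-12}m .$$

Theorem 4 is a standard two-point bound, included for completeness. Together, the two theorems show that SampledMM is minimax optimal up to a factor $O(\sqrt\Lambda)$. When the condition number is polynomial in $n$, this factor is $O(\sqrt{\log n})$.

The factor comes from a trade-off. Sampling at inverse temperature $\beta$ costs $m/\beta$. The divergence contracts at a rate of order $1/\Lambda$, so about $\Lambda$ rounds are spent near the final temperature. Their accumulated information can be absorbed when $\beta^2\Lambda$ is a small constant.

The next result shows that no such guarantee holds for all local maxima of the likelihood.

**Proposition 1.** *For every $n\ge2$, there is a well-specified model with $m=2$ and $\kappa=20n$ in which, with probability at least $0.89$, the likelihood has a strict local maximum $\tilde\theta$ with $\ell(\tilde\theta,\theta_*)\ge(n-1)/4$.*

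On the same model, SampledMM has expected error $O(\sqrt{\log n})$.

## 7 Applications

**Multi-task regression.** Task $j\in\{1,\dots,N\}$ has a fixed design $X_j$ and responses $y_j=X_jb_j+\varepsilon_j$. The coefficients $b_j\sim\mathcal N(b_0,S)$ in $\mathbb R^d$ are independent, with unknown $\|b_0\|\le c_0$ and $0\preceq S\preceq c_1I$. Here $m=d(d+3)/2$ and $\kappa=1+c_1\max_j\|X_j\|^2/\sigma^2$. The regret for estimating the vectors $X_jb_j$, summed over all tasks, is $O(\sigma^2d^2\sqrt\Lambda)$. This does not grow with $N$. The designs may be different and rank-deficient, a task may have a single observation, and $S$ may be singular.

**Kernel learning.** Let the prior be a centered Gaussian process with kernel $\sum_{l=1}^m\theta_lk_l$, where $\theta\in[0,1]^m$ and $k_l(x,x)\le1$. For any $n$ inputs we may take $\kappa=1+mn/\sigma^2$. The regret at those inputs is $O(\sigma^2m\sqrt{\log(2+mn/\sigma^2)})$, without conditions on the spectra of the kernels.

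**Smoothing with unknown process noise.** Consider a known time-varying linear system started at zero, with unknown $d\times d$ process-noise covariance $0\preceq Q\preceq I$. If $G$ maps the process noise to the noiseless outputs, the prior covariance is $G(I\otimes Q)G^\top$ and $\kappa=1+\|G\|^2/\sigma^2$. From one trajectory, the total regret against the Kalman smoother that knows $Q$ is $O(\sigma^2d^2\sqrt\Lambda)$. For marginally stable systems, $\Lambda$ is logarithmic in the horizon.

**Replicated samples.** Stacking $N$ independent draws leaves $m$ and $\kappa$ unchanged and multiplies $\ell$ by $N$. By Lemma 5, the expected squared Hellinger error for one draw is $O(m\sqrt\Lambda/N)$. Thus $O(m\sqrt\Lambda/\epsilon^2)$ draws suffice to learn the model properly, in polynomial time, to expected total variation $\epsilon$. This sample size may be far below the dimension.

## 8 Conclusion

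In this article, we showed that every Gaussian model with affine mean and covariance and a compact convex parameter set can be learned from one observation in polynomial time, at nearly the minimax rate. The algorithm replaces minimization by sampling in a familiar iteration, and its analysis bounds the information in the iterates by their own error.

Several limitations remain. First, we do not know whether the factor $\sqrt{\log\kappa}$ can be removed. Second, the bounds hold in expectation, and the regret is measured at the observed design points. Third, the design must be fixed in advance, which excludes adaptively collected data. Finally, general log-concave samplers have running times of high polynomial degree, and we have not evaluated the method empirically.

## Appendix A: Proof of Theorem 1

Apply the change of coordinates $y\mapsto\Sigma_*^{-1/2}(y-\mu_*)$ to the data and the model. It leaves $F_t$, $\mathcal E$, $\mathcal J$ and $\kappa$ unchanged. We may therefore assume

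$$\mu_*=0,\qquad\Sigma_*=I,\qquad s_*(y)=y.$$

Every $\Sigma_\theta$ then has eigenvalues in $[1/\kappa,\kappa]$. For $P\succ0$, define

$$D(P)=\operatorname{tr}(P-I)-\log\det P,\qquad H(P)=\operatorname{tr}\big[(P-I)^2(P+I)^{-1}\big].$$

Both are non-negative. Write

$$P_t=\Sigma_t^{-1},\qquad v_t=P_t(y-\mu_t),\qquad w_t=v_t-y=(P_t-I)y-P_t\mu_t,$$

and

$$e_t=\mathbb E\|w_t\|^2,\qquad d_t=\mathbb E D(P_t),\qquad h_t=\mathbb E H(P_t),\qquad \mathcal I=\mathcal J+4\sum_{t=1}^T\beta_t^2e_t .$$

These quantities are finite because $\Theta$ is compact and $\mathbb E\|y\|^2<\infty$.

We need three lemmas. Lemma 1 bounds the effect of the dependence between the iterates and the data. Lemma 2 gives a one-step recursion. Lemma 3 converts the score error into a parameter error.

**Lemma 1.** *Let the matrix $A$ and the vector $c$ be bounded measurable functions of $(\theta_1,\dots,\theta_T)$, and let $u=Ay+c$. Then*

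$$\big|\mathbb E[y^\top u-\operatorname{tr}A]\big|\le\sqrt{\mathcal I\;\mathbb E\|u\|^2}.$$

*Proof.* The joint density of $(y,\theta_1,\dots,\theta_T)$ is

$$\rho=q(y)\prod_{t=1}^T\pi_t(\theta_t\mid y,\Sigma_{t-1}).$$

We differentiate in $y$ with all iterates held fixed. By (1), $\nabla_yF_t(\theta)=2s_\theta(y)$. The normalizing constant of $\pi_t$ can be differentiated under the integral, since $\Theta$ is compact. Writing $\mathbb E_t$ for the expectation given $(y,\theta_1,\dots,\theta_{t-1})$, we obtain

$$\nabla_y\log\pi_t=-2\beta_t(v_t-\mathbb E_tv_t)=-2\beta_t(w_t-\mathbb E_tw_t).$$

Hence $\nabla_y\log\rho=\psi-y$, where

$$\psi=\big(y+\nabla\log q(y)\big)-2\sum_{t=1}^T\beta_t(w_t-\mathbb E_tw_t).$$

The first term is a function of $y$, and the others are martingale differences. All terms are therefore orthogonal in $L^2$. Since $\mathbb E\|w_t-\mathbb E_tw_t\|^2\le e_t$, we have $\mathbb E\|\psi\|^2\le\mathcal I$.

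The vector field $y\mapsto u\rho$ is continuously differentiable, with divergence $\big(\operatorname{tr}A+u^\top(\psi-y)\big)\rho$. By the Cauchy–Schwarz inequality, the field and its divergence are jointly integrable. By Fubini's theorem, both are integrable in $y$ for almost every $(\theta_1,\dots,\theta_T)$. The divergence of such a field integrates to zero, as one sees by multiplying by a smooth cutoff at a radius tending to infinity. Thus

$$\mathbb E[y^\top u-\operatorname{tr}A]=\mathbb E[\psi^\top u].$$

The Cauchy–Schwarz inequality completes the proof. ∎

Let $\Pi_t$ be the spectral projection of $P_t$ onto its eigenvalues larger than $5$. Define

$$\mu_t^+=\Pi_t\mu_t,\qquad \mu_t^-=\mu_t-\mu_t^+,\qquad a_t=\mathbb E\big[(\mu_t^-)^\top P_t\mu_t^-\big].$$

**Lemma 2.** *For $1\le t\le T$,*

$$\sqrt{\mathbb E\|\mu_t^+\|^2}\le\sqrt{\mathcal I}+\tfrac14\sqrt{e_t},\tag{5}$$

$$d_t+\tfrac12(e_t+a_t)\le d_{t-1}+\frac m{\beta_t}+9\mathcal I.\tag{6}$$

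*Proof.* We omit the subscript $t$ where there is no ambiguity.

Let $G$ be the inverse of $P-I$ on the range of $\Pi$, and zero on its orthogonal complement. Then $\|G\|\le1/4$. Put $\nu=GP\mu$, which lies in the range of $\Pi$. Since $Gw=\Pi y-\nu$,

$$\|\nu\|^2=\nu^\top y-\nu^\top Gw.$$

Lemma 1 with $u=\nu$ and the Cauchy–Schwarz inequality give

$$\mathbb E\|\nu\|^2\le\sqrt{\mathbb E\|\nu\|^2}\,\big(\sqrt{\mathcal I}+\tfrac14\sqrt{e_t}\big).$$

Moreover $\|\mu^+\|\le\|\nu\|$, because $p/(p-1)\ge1$ for $p>5$. This proves (5).

We now prove (6). Moving $\theta$ in the direction $\theta_t-\theta_*$ moves the mean in the direction $\mu$ and the covariance in the direction $\Sigma-I$. Using $\Sigma v=y-\mu$ and $v=w+y$,

$$\begin{aligned}\langle\nabla F_t(\theta_t),\theta_t-\theta_*\rangle&=-2\mu^\top v-v^\top(\Sigma-I)v+\operatorname{tr}\big(P_{t-1}(\Sigma-I)\big)\\&=\|w\|^2+y^\top w-\mu^\top v+\operatorname{tr}\big(P_{t-1}(\Sigma-I)\big).\end{aligned}$$

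The eigenvalues of $P_{t-1}\Sigma$ are positive, so $\operatorname{tr}(P_{t-1}\Sigma)\ge n+\log\det(P_{t-1}\Sigma)$. Consequently,

$$\operatorname{tr}\big(P_{t-1}(\Sigma-I)\big)\ge-D(P_{t-1})-\log\det P=D(P)-D(P_{t-1})-\operatorname{tr}(P-I).$$

Apply Lemma 4 conditionally on $(y,\theta_1,\dots,\theta_{t-1})$ and take expectations. This gives

$$\frac m{\beta_t}\ge d_t-d_{t-1}+e_t+\mathbb E\big[y^\top w-\operatorname{tr}(P-I)\big]-\mathbb E[(\mu^-)^\top v]-\mathbb E[(\mu^+)^\top v].\tag{7}$$

We bound the last three terms in turn. First, Lemma 1 with $u=w$ gives

$$\mathbb E\big[y^\top w-\operatorname{tr}(P-I)\big]\ge-\sqrt{\mathcal Ie_t}.$$

Second, $-(\mu^-)^\top v=(\mu^-)^\top P\mu^--y^\top P\mu^-$, and $\|P\mu^-\|^2\le5(\mu^-)^\top P\mu^-$. Lemma 1 with $u=P\mu^-$ gives

$$-\mathbb E[(\mu^-)^\top v]\ge a_t-\sqrt{5a_t\mathcal I}\ge\tfrac12a_t-\tfrac52\mathcal I.$$

Third, write $v=w+y$, apply Lemma 1 with $u=\mu^+$, and use (5):

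$$-\mathbb E[(\mu^+)^\top v]\ge-\big(\sqrt{\mathcal I}+\tfrac14\sqrt{e_t}\big)\big(\sqrt{e_t}+\sqrt{\mathcal I}\big)=-\tfrac14e_t-\tfrac54\sqrt{\mathcal Ie_t}-\mathcal I.$$

Substituting these bounds into (7),

$$\frac m{\beta_t}\ge d_t-d_{t-1}+\tfrac34e_t+\tfrac12a_t-\tfrac94\sqrt{\mathcal Ie_t}-\tfrac72\mathcal I.$$

Finally, $\frac94\sqrt{\mathcal Ie_t}\le\frac14e_t+\frac{81}{16}\mathcal I$ and $\frac{81}{16}+\frac72\le9$. This proves (6). ∎

**Lemma 3.** *For $1\le t\le T$,*

$$h_t\le3e_t+2\mathcal I,\qquad \mathbb E\,\mathcal E(\theta_t)\le5(e_t+a_t)+4\mathcal I.$$

*Proof.* Let $B=(P-I)(P+I)^{-1}$ and $b=\mathbb E\|By\|^2$. Then

$$\|B\|\le1,\qquad \operatorname{tr}\big(B(P-I)\big)=H(P),\qquad \operatorname{tr}B^2\le H(P).$$

Lemma 1 with $u=B^2y$ gives $b\le h_t+\sqrt{\mathcal Ib}$, and hence $\sqrt b\le\sqrt{h_t}+\sqrt{\mathcal I}$. Lemma 1 with $u=Bw$, whose linear part is $B(P-I)$, gives

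$$h_t\le\mathbb E[y^\top Bw]+\sqrt{\mathcal Ie_t}\le\sqrt{be_t}+\sqrt{\mathcal Ie_t}\le\sqrt{h_te_t}+2\sqrt{\mathcal Ie_t}\le\tfrac12(h_t+e_t)+e_t+\mathcal I.$$

Rearranging proves the first claim.

For the second claim, $(\Sigma+I)^{-1}$ has eigenvalues $p/(1+p)\le\min\{p,1\}$ in the eigenbasis of $P$. By (5),

$$\mathbb E\|\mu\|^2_{(\Sigma+I)^{-1}}\le a_t+\mathbb E\|\mu^+\|^2\le a_t+2\mathcal I+\tfrac18e_t.$$

Adding $e_t+h_t\le4e_t+2\mathcal I$ completes the proof. ∎

**Proof of Theorem 1.** Let $z_t=e_t+a_t$. Lemma 5(a) and Lemma 3 give $d_t\le\Lambda(3z_t+2\mathcal I)$ for $t\ge1$, that is,

$$\frac{d_t}{12\Lambda}\le\frac{z_t}4+\frac{\mathcal I}6.$$

Adding this to (6), we obtain

$$\Big(1+\frac1{12\Lambda}\Big)d_t+\frac{z_t}4\le d_{t-1}+\frac m{\beta_t}+10\mathcal I.\tag{8}$$

Put $\beta=1/(65\sqrt\Lambda)$ and $\omega_t=e^{-2(T-t)/(25\Lambda)}$, so that $\beta_t=\beta\sqrt{\omega_t}$. Define

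$$\Omega=\sum_{t=1}^T\omega_t,\qquad \bar z=\frac1\Omega\sum_{t=1}^T\omega_tz_t.$$

We use four facts about the schedule, recalling that $\Lambda\ge2$.

1. With $x=2/(25\Lambda)\le1/25$, we have $e^x\le1+x/(1-x)\le1+1/(12\Lambda)$. Hence $\omega_{t+1}\le(1+\frac1{12\Lambda})\omega_t$.
2. For $x>0$, we have $1/x\le1/(1-e^{-x})\le1+1/x$. Since $T\ge25\Lambda$, it follows that $10\Lambda\le\Omega\le13\Lambda$ and $\sum_t\sqrt{\omega_t}\le26\Lambda$.
3. The eigenvalues of $P_0$ lie in $[\kappa^{-2},1]$, so $d_0\le2n\Lambda$. Also $\omega_1\le(en)^{-2}$. Hence $\omega_1d_0\le\Lambda$.
4. By the definition of $\mathcal I$, we have $\mathcal I\le\mathcal J+4\beta^2\Omega\bar z\le\mathcal J+\bar z/80$.

Multiply (8) by $\omega_t$ and sum over $t$. By the first fact, the terms involving $d_t$ telescope. Dropping $d_T\ge0$ and using the other three facts,

$$\frac{\Omega\bar z}4\le\omega_1d_0+\frac m\beta\sum_{t=1}^T\sqrt{\omega_t}+10\,\Omega\,\mathcal I\le\Lambda+1690\,m\Lambda^{3/2}+10\,\Omega\mathcal J+\frac{\Omega\bar z}8.$$

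Since $\Omega\ge10\Lambda$, this gives $\bar z\le1353\,m\sqrt\Lambda+80\mathcal J$.

The index $\hat t$ is independent of the data and the iterates, and $\mathbb P(\hat t=t)=\omega_t/\Omega$. Lemma 3 and the fourth fact therefore give

$$\mathbb E\,\mathcal E(\hat\theta)\le5\bar z+4\mathcal I\le5.05\,\bar z+4\mathcal J\le7000\big(m\sqrt\Lambda+\mathcal J\big).$$

Finally, the Kullback–Leibler divergence in the theorem equals $\frac12D(\Sigma_{\hat\theta}^{-1})$. By Lemma 5(a), this is at most $\frac\Lambda2\mathcal E(\hat\theta)$. ∎

## Appendix B: Proof of Theorem 2

The function $\beta_tF_t$ is convex and can be evaluated in time polynomial in $n$ and $m$. On $\Theta$,

$$0\le\beta_tF_t\le2\kappa\|y-\mu_{\theta^\circ}\|^2_{\Sigma_{\theta^\circ}^{-1}}+2\Delta^2+n\kappa.$$

In each round, use the sampler of Lemma 6 with accuracy

$$\delta=\frac1{T\kappa^2(n+\Delta^2)}.$$

The total running time is polynomial in the stated quantities.

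Conditionally on $y$, the exact and approximate runs can be coupled so that their outputs differ with probability at most $T\delta$. In the coordinates of Appendix A, every $\theta\in\Theta$ satisfies

$$\mathcal E(\theta)\le2\kappa^2(\|y\|^2+\Delta^2)+n\kappa+\Delta^2.$$

Integration by parts gives

$$\mathbb E\|y\|^2=n+\mathbb E\big[y^\top(y+\nabla\log q(y))\big]\le n+\tfrac12\mathbb E\|y\|^2+\tfrac12\mathcal J,$$

so $\mathbb E\|y\|^2\le2n+\mathcal J$. Approximate sampling therefore increases the expected error by at most

$$T\delta\,\big[2\kappa^2(2n+\mathcal J+\Delta^2)+n\kappa+\Delta^2\big]\le5+2\mathcal J\le5\big(m\sqrt\Lambda+\mathcal J\big).$$

The Kullback–Leibler bound follows from Lemma 5(a) as before. ∎

## Appendix C: Proofs of Theorems 3 and 4 and Proposition 1

**Proof of Theorem 3.** The density $q$ is a Gaussian convolution, so it is positive and smooth. Its Fisher information is finite by Lemma 7. Given $y$, the estimator $\hat f$ is independent of $f$. Hence, by (4) and Lemma 7,

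$$\mathrm{Reg}(\hat f)=\mathbb E\big\|\hat f-\mathbb E[f\mid y]\big\|^2=\sigma^4\,\mathbb E\|s_{\hat\theta}(y)+\nabla\log q(y)\|^2.$$

Since $\sigma^2I\preceq\Sigma_*$, adding and subtracting $s_*(y)$ gives

$$\mathrm{Reg}(\hat f)\le2\sigma^2\big(\mathbb E\|s_{\hat\theta}(y)-s_*(y)\|^2_{\Sigma_*}+\mathcal J\big).$$

Theorem 2 completes the proof. ∎

**Proof of Theorem 4.** By scaling, take $\sigma=1$. Let $b=\lfloor n/m\rfloor$, $\Theta=[1,2]^m$, and

$$\Sigma_\theta=\operatorname{diag}(\theta_1I_b,\dots,\theta_mI_b,I_{n-mb}).$$

Put $\epsilon=1/(3\sqrt b)$, and draw the coordinates of $\theta_*$ independently and uniformly from $\{1,1+\epsilon\}$. It suffices to show that each of the $m$ blocks contributes at least $2^{-12}$ to each average risk.

Fix a block and let $x\in\mathbb R^b$ be its observation. The other blocks are independent of it and act only as randomization. Let $q_0$ and $q_1$ be the two possible densities of $x$. Then

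$$\mathrm{KL}(q_1\|q_0)=\tfrac b2\big(\epsilon-\log(1+\epsilon)\big)\le\tfrac{b\epsilon^2}4=\tfrac1{36}.$$

By Pinsker's inequality, their total variation distance is at most $1/8$. By the Paley–Zygmund inequality, the event $\|x\|^2\ge b/4$ has probability at least $3/16$ under $q_0$. It therefore has mass at least $1/16$ under $\min(q_0,q_1)$.

The two oracle predictions are $0$ and $\frac\epsilon{1+\epsilon}x$. The squared distances from any point to two given points sum to at least half the squared distance between those two points. The average regret on the block is thus at least

$$\frac{\epsilon^2}{4(1+\epsilon)^2}\int\|x\|^2\min(q_0,q_1)\,dx\ge\frac{b\epsilon^2}{256(1+\epsilon)^2}\ge2^{-12}.$$

For the loss $\ell$, block $i$ contributes

$$\frac{b(\hat\theta_i-\theta_{*,i})^2}{\hat\theta_i(\hat\theta_i+\theta_{*,i})}\ge\frac b8(\hat\theta_i-\theta_{*,i})^2.$$

The same argument bounds its average below by $\frac b8\cdot\frac{\epsilon^2}4\cdot\frac78\ge2^{-12}$. ∎

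**Proof of Proposition 1.** Let $\theta=(u,a)\in[-3,3]\times[1/\kappa,1]$, and set

$$\mu_\theta=(u,0,\dots,0),\qquad\Sigma_\theta=\operatorname{diag}(a,1+a,\dots,1+a),\qquad\theta_*=(0,1).$$

Put $V=\sum_{i\ge2}y_i^2$, whose mean is $2(n-1)$. By Markov's inequality and a union bound, the event $\{|y_1|\le3,\ V<\kappa\}$ has probability at least $0.89$. We have

$$L(u,a)=\frac{(y_1-u)^2}a+g(a),\qquad g(a)=\log a+(n-1)\log(1+a)+\frac V{1+a}.$$

On this event, $g'(1/\kappa)\ge\kappa-V>0$. Hence $\tilde\theta=(y_1,1/\kappa)$ is a strict local minimum of $L$ on $\Theta$. At $\tilde\theta$, the last $n-1$ eigenvalues are $p_i=2/(1+1/\kappa)\ge1.9$, and each contributes at least $1/4$ to $\ell$. ∎

## Appendix D: Useful Lemmas

**Lemma 4.** *Let $F$ be continuously differentiable in a neighborhood of $\Theta$, let $\beta>0$, and let $\theta$ have density proportional to $e^{-\beta F}$ on $\Theta$. For every $\theta_*\in\Theta$,*

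$$\mathbb E\langle\nabla F(\theta),\theta-\theta_*\rangle\le m/\beta.$$

*Proof.* For $\epsilon\in[0,1)$, let

$$\phi(\epsilon)=(1-\epsilon)^m\int_\Theta e^{-\beta F((1-\epsilon)\theta+\epsilon\theta_*)}\,d\theta.$$

This is the integral of $e^{-\beta F}$ over $(1-\epsilon)\Theta+\epsilon\theta_*$, which is contained in $\Theta$ by convexity. Thus $\phi(\epsilon)\le\phi(0)$, and

$$0\ge\phi'(0)/\phi(0)=-m+\beta\,\mathbb E\langle\nabla F(\theta),\theta-\theta_*\rangle.\qquad∎$$

**Lemma 5.** *(a) If the eigenvalues of $P$ lie in $[1/\kappa,\kappa]$, then $D(P)\le(2+\log\kappa)H(P)$.*

*(b) If $q_\theta$ is the density of $\mathcal N(\mu_\theta,\Sigma_\theta)$, then $1-\int\sqrt{q_\theta q_{\theta_*}}\le6\,\ell(\theta,\theta_*)$.*

*Proof.* (a) Let $p\ne1$ and $x=|\log p|$. Since $p\log p\ge p-1$,

$$p-1-\log p\le(p-1)\log p=\frac{(p-1)^2}{p+1}\cdot x\Big(1+\frac2{e^x-1}\Big)\le\frac{(p-1)^2}{p+1}(x+2).$$

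Summing over the eigenvalues proves the claim.

(b) Use the coordinates of Appendix A and let $P=\Sigma_\theta^{-1}$. The claim is trivial if $H(P)>1/6$. Otherwise all eigenvalues of $P$ lie in $[1/2,2]$, and part (a) gives $D(P)\le3H(P)$. The formula for the Gaussian affinity and the inequality $\log\frac{1+p}2\le\frac{p-1}2$ then give

$$1-\int\sqrt{q_\theta q_{\theta_*}}\le-\log\int\sqrt{q_\theta q_{\theta_*}}=\frac14\|\mu_\theta\|^2_{(\Sigma_\theta+I)^{-1}}+\frac12\sum_i\log\frac{1+p_i}{2\sqrt{p_i}}\le\frac14\|\mu_\theta\|^2_{(\Sigma_\theta+I)^{-1}}+\frac14D(P).$$

The right-hand side is at most $\ell(\theta,\theta_*)$. ∎

## Appendix E: Auxiliary Lemmas

**Lemma 6** (Log-concave sampling; Lovász and Vempala, 2006). *Let $\Theta\subset\mathbb R^m$ be a convex body given by a membership oracle and by concentric inner and outer balls of radii $r$ and $R$. Let $V:\Theta\to[0,M]$ be a convex function given by an evaluation oracle, and let $\delta\in(0,1)$. One can generate a point of $\Theta$ whose law is within total variation $\delta$ of the density proportional to $e^{-V}$, using a number of oracle calls and arithmetic operations polynomial in $m$, $\log(R/r)$, $\log(2+M)$ and $\log(1/\delta)$.*

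**Lemma 7** (Tweedie's formula; see Efron, 2011). *If $y=f+\varepsilon$ has density $q$, where $f$ is integrable and $\varepsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $f$, then $\mathbb E[f\mid y]=y+\sigma^2\nabla\log q(y)$.*
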